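# Can Pseudorandom Codes Survive Adversarial Substitutions Followed by Heavy Deletions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazor, Morgan and Pass showed how to watermark low-entropy LLM outputs against any constant rate of random deletions, given a binary pseudorandom code (PRC) that tolerates nearly half of its bits being flipped adversarially before the deletions occur. They noted that no such code was known. We construct one and determine how far their watermark can be pushed.

- Unconditionally, for any constants $\epsilon,\rho>0$: if an adversary flips a $1/2-\epsilon$ fraction of a string, and each bit then survives with probability $\rho$, the surviving bits confine the original string, with high probability, to a list of exponentially small density.
- Under the permuted codes assumption for folded Reed–Solomon codes, there is a binary PRC for each such channel, even if the adversary knows the key.
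- Under the same assumption, there is an undetectable watermark for outputs containing a long substring in which a $\delta$ fraction of the tokens have one bit of empirical entropy. It survives a keyless adversary who substitutes any constant fraction below $\delta/2$ of that substring, followed by random deletions at any fixed rate below 1.

The constants $1/2$ and $\delta/2$ are optimal. The order of the errors also matters: an adversary who sees the codeword and learns which bits survive defeats every binary PRC by flipping a $\sqrt\rho/2$ fraction of the survivors.

## 1 Introduction

A watermark for a large language model (LLM) lets the holder of a secret key recognize the model's outputs. It is *undetectable* [CGZ24] if no efficient observer without the key can tell the watermarked model from the original. It is *robust* if recognition still works after the text is modified. Christ and Gunn [CG24] obtain both properties by embedding codewords of a *pseudorandom code* (PRC), an error-correcting code whose codewords look uniform.

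**Low-entropy watermarking.** Mazor, Morgan and Pass [MMP26] carry out this approach when only a $\delta$ fraction of the tokens have one bit of empirical entropy. They hash tokens to bits and correlate the hashes with a binary codeword. The embedding gets almost half of the bits wrong, in places that depend on the model, so these errors must be treated as adversarial.

This is an obstacle once tokens are also deleted, because the deletion-robust code of [CG24] requires its substitutions to be random. To handle heavy deletions, [MMP26] therefore need one of two hypotheses. The first is that the embedding errors behave like independent noise, which they consider unrealistic. The second, in their Theorems 3 and 7, is a positive answer to the following question.

> *Is there a binary PRC that survives a $1/2-\epsilon$ fraction of adversarial substitutions followed by random deletions at a rate close to 1?*

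The difficulty is not only cryptographic. Heavy deletions blur positions, and the natural surviving statistics are coarse counts, which an adversary with this budget can cancel. Even a decoder that knows the transmitted string has no obvious way to recognize it.

**Highlights of our results.** We show that such a decoder can always succeed on a random string. Combining its test with permuted codes [CGGMW25] gives the desired PRC, under the corresponding hardness assumption. With this code, the embedding of [MMP26] reaches the largest substitution rates that are possible even without deletions.

### 1.1 Results

A *$\rho$-trace* of a string keeps each symbol independently with probability $\rho$. All rates below are constants, fixed before the scheme is built. Our main technical result uses no assumption.

**Theorem 1 (Informal).** *For all $\epsilon,\rho>0$ there is $\kappa_0>0$ with the following property. From one $\rho$-trace of any string within relative distance $1/2-\epsilon$ of a long string $c\in\{\pm1\}^\ell$, one can compute a list of $2^{(1-\kappa_0)\ell}$ strings that contains $c$ with overwhelming probability.*

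**Theorem 2 (Informal).** *Under the permuted codes assumption for folded Reed–Solomon codes, for all $\epsilon,\rho>0$ there is a binary PRC robust to the following sequence of errors: a $1/2-\epsilon$ fraction of adversarial substitutions, random deletions at rate $1-\rho$, and a small constant fraction of adversarial edits. The adversary may know the key.*

This supplies the code required by [MMP26, Theorem 7], whose conclusion concerns random substitutions. A direct analysis of their embedding handles adversarial substitutions as well.

**Theorem 3 (Informal).** *Under the same assumption, fix $\alpha<\delta/2$, $p<1/2$ and $\rho>0$. There is an undetectable watermark for outputs containing a long substring in which a $\delta$ fraction of the tokens have one bit of empirical entropy. It survives either keyless adversarial substitution of an $\alpha$ fraction of that substring, or random substitutions at rate $p$, in both cases followed by random deletions at rate $1-\rho$.*

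**Theorem 4 (Informal).** *Theorem 3 fails for $\alpha>\delta/2$ and for $p=1/2$. Moreover, no binary PRC survives an adversary who sees the codeword, learns which bits form its $\rho$-trace, and flips a $\sqrt\rho/2$ fraction of them.*

Thus the tolerable substitution rate is $1/2$ for every $\rho$ if the adversary moves before the deletions. It tends to 0 with $\rho$ if the adversary knows their outcome.

| Binary PRC | Substitutions | Further errors | Assumption |
|---|---|---|---|
| [CG24] | $1/2-\epsilon$, adversarial | none | subexponential LPN |
| [CG24] | $1/2-\epsilon$, random | $1-\rho$ random deletions | subexponential LPN |
| [CGGMW25] | $1/2-\epsilon$, adversarial | roughly $\epsilon^3$ adversarial edits | permuted codes |
| Theorem 2 | $1/2-\epsilon$, adversarial | $1-\rho$ random deletions | permuted codes |

Our results are asymptotic. The decoder runs in polynomial time, but the degree of the polynomial is an enormous function of $\epsilon$ and $\rho$. We do not know whether Theorem 2 follows from LPN.

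### 1.2 Technical Overview

Let $c$ be the original string and $x$ its corruption. We build a score for a candidate string, computable from a trace of $x$. Its mean is a positive constant when the candidate is $c$, and it is almost always small on a random candidate.

**Reading short windows.** Many windows of $x$ of length $\Theta(\log W)$ are correlated with the corresponding window of $c$. Such a window is unlikely to correlate with any window of a random string of length $W^2$. Counting these matches would give a good score. From a trace, however, we can only estimate the count, with noise of size $W^a$ for a large constant $a$.

**Averaging and squaring.** Averaging over $G$ consecutive blocks of length $L$ divides the noise by $\sqrt G$. This works only for $G\ll L$, since positions drift by about $\sqrt{GL}$. To go further, we try about $G$ alignments, *square* the average at each, and add the results.

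Squaring means that wrong alignments cannot cancel the right one, whatever the adversary does. The noise adds incoherently over alignments, so noise $N$ becomes
$$(N/\sqrt G)^2\cdot\sqrt G=N^2/\sqrt G .$$
With $G\approx L$, one round squares the block length and lowers the exponent $\log N/\log L$ by about $1/4$. The noise grows at first, but after a constant number of rounds it is bounded. The signal stays constant throughout.

**Squaring without bias.** The square of a noisy estimate is badly biased. Splitting the trace into a separate sparser trace for each factor would be circular: it increases $a$, and hence the number of rounds and of factors. We instead attach several correlated signed weights to a single reading. Every product of distinct weights behaves in expectation like one honest reading.

**From scores to a PRC.** The score yields a lookup table on blocks of constant length. Chaining lookups recovers symbols of logarithmic length up to a polynomially sparse list. A folded Reed–Solomon code can be recovered from such lists.

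### 1.3 Comparison with Related Work

The embedding is that of [MMP26], with an independent PRC key for each block. Permuted folded Reed–Solomon codes, and their use with list recovery to build binary PRCs, come from [CGGMW25]. Our contribution is the inner decoder. See [LS26] for concrete cryptanalysis of the unfolded permuted code.

The closest result to Theorem 1 is due to Jeong and Pernice [JP26], who prove that uniformly random codes have positive rate for every deletion probability below 1. Their rate is much better than ours. Their channel has no substitutions, and their test uses block sums, which a substituting adversary can erase.

Two ideas come from trace reconstruction. Claim 3 adapts the generating-function method of Chen, De, Lee, Servedio and Sinha [CDLSS21]. Burudgunte, Valiant and Wang [BVW26] repeatedly square the window length using products of statistics, and they simulate several traces from one. They distinguish two given strings from quasipolynomially many traces. We have one trace, of a string that the decoder does not know.

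**PRC constructions.** Golowich and Moitra [GM24] tolerate adversarial edits over polynomial-size alphabets. Over the binary alphabet, [HLMZ26] and [WWYZ26] tolerate a sublinear number of edits. The latter also prove a black-box barrier at constant edit rates.

## 2 Definitions

We write bits as $\pm1$, and $n$ is the security parameter. Strings $c,x\in\{\pm1\}^\ell$ differ in at most a $1/2-\epsilon$ fraction of positions exactly when $\langle c,x\rangle\ge2\epsilon\ell$. The *density* of $S\subseteq\{\pm1\}^\ell$ is $|S|/2^\ell$. Substrings are contiguous.

We use the following consequence of Burkholder's inequality [Bur73]. For martingale differences $X_1,\dots,X_G$ and $p\ge2$,
$$\Big\|\sum_i X_i\Big\|_p\le C_p\sqrt G\,\max_i\|X_i\|_p.\tag{1}$$

### 2.1 Error Channels

The channel $\mathsf{Del}_\rho$ outputs a $\rho$-trace of its input. An *edit* inserts, deletes or replaces one symbol. As in [MMP26], $\mathcal E_{\rm sub}(f,p)$ selects each token $t$ independently with probability $p$ and replaces it by a sample from a distribution $f(t)$.

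A *$(\rho,\alpha)$-informed channel* applies $\mathsf{Del}_\rho$ and then, knowing its input and the surviving positions, flips at most an $\alpha$ fraction of the surviving bits.

### 2.2 Generative Models and Watermarking

A *generative model* has a vocabulary $\mathcal V$ and an output length $m$, both of size polynomial in $n$. Given a prompt and tokens $t_1,\dots,t_{i-1}$, it efficiently produces the distribution $D_i$ of the next token. Short outputs are padded deterministically. An interval of positions is *$\delta$-rich* if at least a $\delta$ fraction of them have $D_i(t_i)\le1/2$, that is, at least one bit of empirical entropy.

A scheme $(\mathsf{Gen},\mathsf{Watermark},\mathsf{Detect})$ is *sound* if the probability of detecting any fixed text is bounded by one negligible function. It is *undetectable* if efficient algorithms cannot distinguish oracle access to $\mathsf{Watermark}$ from oracle access to the model's outputs.

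### 2.3 Pseudorandom Error-Correcting Codes

A (zero-bit, secret-key) *binary PRC* consists of efficient algorithms $(\mathsf{Gen},\mathsf{Encode},\mathsf{Decode})$. Polynomially many codewords under one key must be computationally indistinguishable from independent uniform strings, and $\mathsf{Decode}$ must be sound in the sense above. The code is *robust* to a channel if a corrupted codeword is accepted except with negligible probability.

Fix constants $s\in\mathbb N$ and $\tau,\nu\in(0,1)$. Let $q$ be the least power of two with $q\ge n$, let $\mathsf g$ generate $\mathbb F_q^*$, and put $N=\lfloor(q-1)/s\rfloor$ and $d=\lceil q^\tau\rceil$. For a polynomial $f$ of degree less than $d$ and $i\in[N]$, let
$$f[i]=\big(f(\mathsf g^{(i-1)s}),\dots,f(\mathsf g^{is-1})\big)\in\mathbb F_q^s.$$
A *key* consists of a uniform permutation $\sigma$ of $[N]$ and independent uniform bijections $\pi_1,\dots,\pi_N:\mathbb F_q^s\to\{\pm1\}^{s\log_2q}$. A *sample* picks a uniform $f$, forms the symbols $\pi_i(f[\sigma(i)])$, and replaces each by a uniform symbol with probability $\nu$.

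**Assumption 1.** *For all constants $s,\tau,\nu$, polynomially many samples under one key are computationally indistinguishable from uniform.*

This is the permuted codes assumption [CGGMW25, Definition 3.1] for folded Reed–Solomon codes with polynomial dual distance. Their general conjecture concerns linear codes. Their watermark, like ours, needs the folded variant, which we use with our own choice of constants.

## 3 Protocol and Results

Everything is built from one finite table.

**Lemma 1.** *For all $\gamma,\rho\in(0,1)$ there are arbitrarily large $B$, each with a number $\beta\in(0,1)$ and a map $\mathsf{List}$ from strings of length at most $B$ to subsets of $\{\pm1\}^B$, such that:*

1. *Every list has density at most $(\beta/B)^3$, and the empty string has the empty list.*
2. *If $c,x\in\{\pm1\}^B$ and $\langle c,x\rangle\ge\gamma B$, then $\Pr[c\in\mathsf{List}(\mathsf{Del}_\rho(x))]\ge\beta$.*

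In the following statements, $\epsilon\in(0,1/2)$ and $\rho\in(0,1)$ are constants.

**Theorem 5.** *There are $\kappa_0>0$ and an algorithm running in time $2^{O(\ell)}$ with the following property for all large $\ell$. Whenever $c,x\in\{\pm1\}^\ell$ and $\langle c,x\rangle\ge2\epsilon\ell$, the algorithm maps $\mathsf{Del}_\rho(x)$ to a list of at most $2^{(1-\kappa_0)\ell}$ strings that contains $c$ with probability $1-2^{-\Omega(\ell)}$.*

**Theorem 6.** *Under Assumption 1, there are $\kappa>0$ and a binary PRC of length $\ell=O(n\log n)$ for which the following holds, except with negligible probability over the key and the codeword $c$. For every $x$ with $\langle c,x\rangle\ge2\epsilon\ell$, with probability $1-2^{-\Omega(n)}$ the decoder accepts every string within $\kappa\ell$ edits of $\mathsf{Del}_\rho(x)$.*

**Theorem 7.** *Fix $\delta\in(0,1]$, $0\le\alpha<\delta/2$ and $0\le p<1/2$. Under Assumption 1, there is a polynomial $L(n)$ such that every generative model has a sound, undetectable watermarking scheme with the following property. Let $t$ be the watermarked output on any fixed prompt, and let $x=\mathcal E(t)$. Each of these events has negligible probability:*

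1. *For any length-preserving channel $\mathcal E$ that does not receive the key: $x$ and $t$ differ on at most an $\alpha$ fraction of some $\delta$-rich interval of length at least $L(n)$, yet $\mathsf{Del}_\rho(x)$ is not detected.*
2. *For $\mathcal E=\mathcal E_{\rm sub}(f,p)$ with any $f$: $t$ has a $\delta$-rich interval of length at least $L(n)$, yet $\mathsf{Del}_\rho(x)$ is not detected.*

**Theorem 8.** *(a) For every polynomial $L$ there is a model for which no sound, undetectable scheme achieves item 1 of Theorem 7 with $\alpha>\delta/2$, or item 2 with $p=1/2$.*

*(b) If $\alpha>\frac12\sqrt{\rho/(2-\rho)}$, there is an efficient keyless $(\rho,\alpha)$-informed channel to which no binary PRC is robust.*

**Parameters.** Apply Lemma 1 with $\gamma=\epsilon$ and $B\ge(32e/\epsilon)^3$. Put
$$\phi=\epsilon\beta/16,\qquad\kappa=\phi/B,\qquad\tau=\kappa/4,\qquad\nu=\epsilon/4.$$
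Let $s\ge4/\kappa$ be a multiple of $B$. A symbol then consists of $k=(s\log_2q)/B$ blocks of $B$ bits, and a sample has length $\ell=NkB$.

For any $k$ and any string $y$, let $\mathsf{Cand}_k(y)$ be the set of $(a_1,\dots,a_k)\in(\{\pm1\}^B)^k$ that have a *witness*. A witness consists of $h=\lceil\phi k\rceil$ indices $i_1<\dots<i_h$ and disjoint nonempty substrings $y^{(1)},\dots,y^{(h)}$ of $y$ with $a_{i_j}\in\mathsf{List}(y^{(j)})$. The substrings must appear from left to right inside one window of length at most $2kB$.

> **Protocol 1 (the PRC).**
>
> $\mathsf{Gen}$ and $\mathsf{Encode}$ output a key and a sample as in Section 2.3.
>
> $\mathsf{Decode}(y)$ rejects if $|y|>2\ell$. Otherwise it accepts exactly when some $f$ of degree less than $d$ has $\pi_i(f[\sigma(i)])\in\mathsf{Cand}_k(y)$ for at least $\phi N$ indices $i$.

> **Protocol 2 (the watermark, after [MMP26]).** Divide the output positions into *frames* of length $\ell$.
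>
> $\mathsf{Gen}$ draws, for each frame $j$, an independent PRC key $\mathsf{sk}_j$ and a uniform function $h_j:\mathcal V\to\{\pm1\}$.
>
> $\mathsf{Watermark}$ draws a fresh codeword for each frame. Let $c_i$ be the bit assigned to position $i$, in frame $j$. Draw two independent tokens from $D_i$. If their hashes under $h_j$ differ, output the one that hashes to $c_i$. Otherwise output one of them at random.
>
> $\mathsf{Detect}$ accepts if, for some $j$, $\mathsf{Decode}_{\mathsf{sk}_j}$ accepts the image under $h_j$ of some substring of the text.

## 4 Proof

### 4.1 Undetectability and Soundness

**Claim 1.** *$\mathsf{Cand}_k(y)$ has density at most $|y|2^{-\phi k}$ and is computable in time $\mathrm{poly}(|y|)\,2^{O(k)}$.*

*Proof.* There are at most $|y|$ choices for the start of the window and $\binom kh\le(e/\phi)^h$ choices for the indices. The endpoints of the substrings can be chosen in at most $\binom{2kB}h^2\le(2eB/\phi)^{2h}$ ways. Each choice contributes density at most $(\beta/B)^{3h}$. The total is at most
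$$|y|\big(4e^3(16/\epsilon)^3/B\big)^h\le|y|2^{-h}.$$
Enumerating the choices gives the running time. ∎

**Claim 2.** *Both protocols are efficient and sound. Under Assumption 1, Protocol 1 is pseudorandom and Protocol 2 is undetectable.*

*Proof.* Since $2^{-\phi k}=q^{-\kappa s}$ and $|y|\le q^2$, the candidate set has density at most $q^{-\kappa s/2}\le q^{-2}$.

*Efficiency.* We use the list-recovery algorithm of Guruswami and Rudra [GR08], recalled here to check the parameters. Undoing the permutations gives sets $S_i\subseteq\mathbb F_q^s$ of size at most $q^{s-\kappa s/2}$. Put $D=\lfloor\phi N/(s+1)\rfloor$. Find a nonzero polynomial $Q(X,Y_1,\dots,Y_s)$, of degree less than $D$ in $X$ and at most $D/d$ in each $Y_j$, that vanishes on every $\{\mathsf g^{(i-1)s}\}\times S_i$. It exists because there are $\Omega(q^{1+s-\kappa s/4})$ monomials and at most $q^{1+s-\kappa s/2}$ constraints.

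If $f[i]\in S_i$ for $\phi N$ indices, then $Q(X,f(X),\dots,f(\mathsf g^{s-1}X))$ has more roots than its degree, so it is zero. The polynomial $E=X^{q-1}-\mathsf g$ is irreducible, and after dividing out we may assume $E\nmid Q$. Since $f(\mathsf gX)\equiv f^q\pmod E$, the polynomial $f$ is a root of $Q(X,Y,Y^q,\dots,Y^{q^{s-1}})$ over $\mathbb F_q[X]/(E)$. This is a nonzero polynomial in $Y$ of degree less than $q^s$, because $D/d<q$. Its roots can be found and tested in polynomial time.

*Soundness.* For fixed $y$ and $f$, the $N$ membership events are independent over the $\pi_i$. So $y$ is accepted with probability at most $q^d2^Nq^{-2\phi N}=2^{-\Omega(n)}$. A union bound over frames and substrings gives soundness of Protocol 2.

*Undetectability.* Pseudorandomness is Assumption 1. By a hybrid argument over frames, we may replace all codewords in Protocol 2 by uniform strings. The choice between the two sampled tokens is then a fair coin, so each output token has distribution $D_i$. ∎

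### 4.2 Robustness

Sections 4.2.1–4.2.3 prove Lemma 1, and their notation is local to them. Put $\mu=1-\sqrt{1-\rho}$.

#### 4.2.1 Reading a Prefix

**Claim 3.** *There is $C=C(\mu)$ such that for every $r\ge1$ there are functions $e_w$, for $w\in\{\pm1\}^r$, with $|e_w|\le2^{Cr}$ and*
$$\big|\mathbb E\,e_w(\mathsf{Del}_\mu(z))-\mathbf 1[z\text{ begins with }w]\big|\le4^{-r-1}$$
*for every string $z$ of length at least $r$.*

*Proof.* Let $P_z(\zeta)=\sum\zeta^{i_r-r}$, summed over $i_1<\dots<i_r$ with $(z_{i_1},\dots,z_{i_r})=w$. Then $P_z(0)$ is the desired indicator. Summing over the gaps between indices gives $|P_z(\zeta)|\le(1-|\zeta|)^{-r}$ for $|\zeta|<1$.

Put $\bar\mu=1-\mu$ and $y=\mathsf{Del}_\mu(z)$. A tuple survives with probability $\mu^r$, and the other $i_r-r$ positions before $i_r$ survive independently. Hence $\mathbb E P_y(\zeta)=\mu^rP_z(\bar\mu+\mu\zeta)$. Define
$$\Psi(\xi)=\frac{(1+\bar\mu)\xi}{1+\bar\mu\xi},\qquad\Phi(\xi)=\bar\mu+\mu\Psi(\xi)=\frac{\bar\mu+\xi}{1+\bar\mu\xi}.$$
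The map $\Phi$ preserves the open unit disc, and $\Phi(-\bar\mu)=0$.

Let $e_w(y)$ be the degree-$\Delta$ Taylor polynomial at 0 of $\mu^{-r}P_y\circ\Psi$, evaluated at $-\bar\mu$. Its mean is the corresponding Taylor approximation to $P_z(\Phi(-\bar\mu))=P_z(0)$. On the circle $|\xi|=\sqrt{\bar\mu}$ we have $|P_z\circ\Phi|\le C_1^r$ for some $C_1=C_1(\mu)$. By Cauchy's estimate, the error is at most $C_1^r\sum_{j>\Delta}\bar\mu^{j/2}$. This is at most $4^{-r-1}$ for some $\Delta=O(r)$.

On $|\xi|=1/4$ we have $|\Psi|\le2/3$. Cauchy's estimate therefore also gives $|e_w|\le(3/\mu)^r4^{\Delta+1}$. ∎

**Claim 4.** *For all $r,K\ge1$ there is a randomized procedure $\mathsf{Read}$ that outputs $v\in\{\pm1\}^r$ and weights $\omega_1,\dots,\omega_K$ of absolute value $\Lambda=2^{K+(C+1)r}$, with the following property. For every $z$ of length at least $r$, there is a distribution $\lambda_z$ on $\{\pm1\}^r\cup\{\bot\}$ that gives the length-$r$ prefix of $z$ mass at least $1/2$. On input $\mathsf{Del}_\mu(z)$,*
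$$\mathbb E\Big[\mathbf 1[v=w]\prod_{k\in I}\omega_k\Big]=\lambda_z(w)$$
*for all $w\in\{\pm1\}^r$ and all nonempty $I\subseteq[K]$.*

*Proof.* Let $e'_w=(e_w+4^{-r-1})/2$ and $\lambda_z(w)=\mathbb Ee'_w$. These numbers are nonnegative, sum to at most 1, and give the prefix at least $1/2$. Assign the remaining mass to $\bot$.

On input $y$, choose $v$ uniformly and put $U=2^re'_v(y)$. Draw $\chi\in\{\pm1\}^K$ with probability
$$2^{-K}\Big(1+U\sum_{I\ne\emptyset}\Lambda^{-|I|}\prod_{k\in I}\chi_k\Big).$$
This is a distribution because $2^K|U|\le\Lambda$. Set $\omega_k=\Lambda\chi_k$. Given $y$ and $v$, every nonempty product of distinct weights has mean $U$. Averaging over $v$ and $y$ proves the identity. ∎

#### 4.2.2 The Scores

Let $W$ be a large integer; asymptotic notation refers to $W\to\infty$. Put $r=\lceil24\gamma^{-2}\ln W\rceil$. Fix an integer $a\ge1$, depending only on $\gamma$ and $\rho$, with $2^{(C+1)r}\le W^a$ for all large $W$. Then set
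$$J=4a,\qquad K=2^J,\qquad L_j=W^{2^j+1},\qquad G_j=W^{2^j},\qquad B=L_{J+1}.$$
Thus $L_{j+1}=G_jL_j=L_j^2/W$. The numbers $J$ and $K$ are constants, so $\Lambda=O(W^a)$.

**Segments.** Given a $\rho$-trace of $x\in\{\pm1\}^B$, color each received bit red only, blue only, or both, with probabilities $\mu(1-\mu)/\rho$, $\mu(1-\mu)/\rho$ and $\mu^2/\rho$. Each position of $x$ is then red with probability $\mu$ and, independently, blue with probability $\mu$.

Let $R(s)$ count the red positions up to $s$, and put $T(s)=R(s)/\mu$. Choose a uniform residue modulo $r$. A *marker* is a red position $s$ for which $R(s)$ has that residue. A *segment* is an interval $(s,s']$ between consecutive markers. It has length at least $r$, and its *time* is $T(s)$. Consecutive times differ by exactly $r/\mu$.

Call the red positions and the residue the *layout*. Let $z_i$ be the restriction of $x$ to segment $i$, and let $T_i$ be its time. The decoder knows $T_i$ and the blue bits of $z_i$. Given the layout, these blue strings are independent $\mu$-traces. The decoder applies $\mathsf{Read}$ to each, obtaining *readings* $(v_i,\omega_{i,1},\dots,\omega_{i,K})$. For the analysis, we also draw *ideal readings* $w_i\sim\lambda_{z_i}$, independently given the layout.

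**Ideal scores.** For $b\in\{\pm1\}^{L_0}$, let $M(b,w)=1$ if $w$ has inner product at least $\gamma r/2$ with some length-$r$ substring of $b$. Otherwise, and when $w=\bot$, let $M(b,w)=0$. For uniform $b$, Hoeffding's inequality gives
$$\mathbb E_bM(b,w)\le L_0e^{-\gamma^2r/8}\le1/W.\tag{2}$$

For a function $F$ of $b$, write $[F]^\circ=F-\mathbb E_bF$. Split a string $b$ of length $L_{j+1}$ into blocks $b_0,\dots,b_{G_j-1}$ of length $L_j$. For real $t$, define
$$
\begin{aligned}
u_0(b,t)&=\frac r{\mu L_0}\sum_{i:\,|T_i-t|\le3L_0}[M(b,w_i)]^\circ,\\
A_j(b,t)&=\frac1{G_j}\sum_{g=0}^{G_j-1}u_j(b_g,t+gL_j),\\
u_{j+1}(b,t)&=\sum_{d=-G_j}^{G_j}\big[A_j(b,t+dL_j)^2\big]^\circ.
\end{aligned}
$$
The coefficients in $u_0$ sum to at most 7.

**Computable scores.** For $I\subseteq[K]$ of size $2^j$, define $\hat u_j^I$ and $\hat A_j^I$ by the same formulas with two changes. In $\hat u_0^{\{k\}}$, replace $M(b,w_i)$ by $\omega_{i,k}M(b,v_i)$. In $\hat u_{j+1}^I$, replace $A_j^2$ by $\hat A_j^{I'}\hat A_j^{I''}$, where $I'$ and $I''$ are the lower and upper halves of $I$. The final score of $c\in\{\pm1\}^B$ is
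$$Z(c)=\hat A_J^{[K]}(c,0).$$

Three facts follow by induction. The scores $u_j(b,t)$ and $\hat u_j^I(b,t)$ have mean zero over $b$. They involve only segments whose time is within $3L_j$ of $t$. All scores have absolute value at most $W^Q$ for a constant $Q$.

**Claim 5.** *Given the layout, $\mathbb EZ(c)=\mathbb EA_J(c,0)$. Likewise, for disjoint $I',I''$ and fixed $b,b',t,t'$,*
$$\mathbb E\big[\hat u_j^{I'}(b,t)\,\hat u_j^{I''}(b',t')\big]=\mathbb E\big[u_j(b,t)\,u_j(b',t')\big].$$

*Proof.* Expand the computable expressions into monomials in the variables $\omega_{i,k}\mathbf 1[v_i=w]$. Each $k$ occurs at most once in a monomial. Replacing these variables by $\mathbf 1[w_i=w]$ gives the ideal expressions.

In both versions, the factors from segment $i$ multiply to zero if they name different strings $w$. Otherwise their product has mean $\lambda_{z_i}(w)$, by Claim 4. Distinct segments are independent, so corresponding monomials have equal means. ∎

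#### 4.2.3 Separating the True String from a Random One

**Claim 6.** *Put $\alpha_j=2^j(a-j/4)$. For every constant $p\ge2$ and every $j\le J$, the following hold uniformly in $x$, the layout, $t$ and $I$:*

1. *For any fixed ideal readings, $\|u_j(b,t)\|_p=o(1)$ over uniform $b$, uniformly in those readings.*
2. *$\|\hat u_j^I(b,t)\|_p=O(W^{\alpha_j})$ over the readings and an independent uniform $b$.*

*Proof.* We induct on $j$, for all $p$ at once. For $j=0$, item 1 follows from (2), and item 2 follows from $\Lambda=O(W^a)$. For the inductive step, write $G=G_j$ and $L=L_j$.

*Item 1.* The terms of $A_j$ are independent and centered, so (1) gives $\|A_j\|_{2p}=o(G^{-1/2})$. Hence $\|u_{j+1}\|_p\le2(2G+1)\cdot o(1/G)=o(1)$.

*Item 2.* Write $\hat u_{j+1}^I=G^{-2}\sum_{g,g'}[H_{g,g'}]^\circ$, where
$$H_{g,g'}=\sum_{d=-G}^GX_d,\qquad X_d=\hat u_j^{I'}\big(b_g,t+(d+g)L\big)\,\hat u_j^{I''}\big(b_{g'},t+(d+g')L\big).$$
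By Cauchy–Schwarz, $\|X_d\|_p=O(W^{2\alpha_j})$. By Claim 5 and item 1, $\|\mathbb E[X_d\mid b]\|_p=o(1)$.

The terms $X_d$ and $X_{d'}$ share a segment only if one of $d-d'$ and $d-d'\pm(g-g')$ has absolute value at most 6. So the indices $d$ split into at most 39 classes, within each of which the terms are independent given $b$. Applying (1) to $X_d-\mathbb E[X_d\mid b]$ in each class gives
$$\|H_{g,g'}\|_p=O\big(\sqrt G\,W^{2\alpha_j}+G\big).\tag{3}$$

Given the readings, $H_{g,g'}$ with $g\ne g'$ has mean zero in each of $b_g$ and $b_{g'}$ separately. We can therefore apply (1) to $\sum_{g'}\sum_{g<g'}H_{g,g'}$, first to the outer sum and then to the inner sum. This bounds its norm by $O(G)$ times the bound in (3). The terms with $g>g'$ are handled in the same way. The terms $[H_{g,g}]^\circ$ are independent and centered given the readings, so one application of (1) suffices for them. Altogether,
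$$\|\hat u_{j+1}^I\|_p=O\big(W^{2\alpha_j}/\sqrt G+1\big)=O(W^{\alpha_{j+1}}),$$
because $2\alpha_j-2^{j-1}=\alpha_{j+1}\ge0$. ∎

Since $\alpha_J=0$, one more application of (1) gives $\|Z(b)\|_p=O(W^{-1/2})$. Put $\theta=(\gamma/5)^K$. For every $x$, every constant $p\ge2$ and an independent uniform $b$,
$$\Pr[Z(b)\ge\theta/2]=O(W^{-p/2}).\tag{4}$$

**Claim 7.** *For large $W$, if $\langle c,x\rangle\ge\gamma B$ then $\mathbb EZ(c)\ge\theta$.*

*Proof.* By Claim 5 we may work with the ideal scores. Call the layout *regular* if
$$|T(s')-T(s)-(s'-s)|\le L_j/2$$
whenever $j\le J$, $0\le s\le s'\le B$ and $s'-s\le L_{j+1}$. Each condition fails with probability at most $2e^{-\mu^2W/2}$. There are polynomially many conditions and the scores are polynomially bounded, so irregular layouts contribute $o(1)$ to the expectation.

A *level-$j$ block* is an interval $X=(s,s+L_j]$ with $L_j\mid s$. For a level-0 block, count the segments $i$ whose first $r$ positions lie in $X$ and for which $w_i$ has inner product at least $\gamma r/2$ with $c$ on those positions. Let $S(X)$ be $r/(\mu L_0)$ times this count, so that $0\le S(X)\le1/\mu$. For a larger block, let $S(X)$ be the average over its level-0 blocks.

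We show that on a regular layout, every level-$j$ block $X=(s,s+L_j]$ with $j\le J$ satisfies
$$u_j(c_X,t)\ge S(X)^{2^j}-o(1)\quad\text{whenever }|t-T(s)|\le L_j.\tag{5}$$
For $j=0$, every counted segment has time within $3L_0$ of $t$ and has $M(c_X,w_i)=1$. By (2), centering subtracts at most $7/W$.

Assume (5) for $j$, and let $X=(s,s+L_{j+1}]$. If $|t'-T(s)|\le L_j/2$, regularity gives $|t'+gL_j-T(s+gL_j)|\le L_j$ for all $g$. By convexity,
$$A_j(c_X,t')\ge S(X)^{2^j}-o(1).\tag{6}$$
If $|t-T(s)|\le L_{j+1}$, some $t'=t+dL_j$ with $|d|\le G_j$ meets this condition. Its square contributes at least $S(X)^{2^{j+1}}-o(1)$, and all other squares are nonnegative. Centering subtracts $\sum_d\mathbb E_bA_j(b,t+dL_j)^2=(2G_j+1)\cdot o(1/G_j)$, by Claim 6. This proves (5).

By (6) with $j=J$, we have $A_J(c,0)\ge S([B])^K-o(1)$ on regular layouts. It remains to bound $\mathbb ES([B])$.

Call $s$ *good* if $(s,s+r]$ lies in one level-0 block and $x$ and $c$ have inner product at least $\gamma r/2$ there. The inner products over all length-$r$ windows sum to at least $(\gamma-o(1))rB$, and only $o(B)$ windows cross a block boundary. So at least $(\gamma/2-o(1))B$ positions are good.

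Each position is a marker with probability exactly $\mu/r$, and every marker but the last begins a segment. The ideal reading of a segment equals its prefix with probability at least $1/2$. Hence $\mathbb ES([B])\ge\gamma/4-o(1)$, and Jensen's inequality finishes the proof. ∎

*Proof of Lemma 1.* Put $\beta=W^{-Q-1}$ and
$$\mathsf{List}_0(y)=\{b:\Pr[Z(b)\ge\theta/2\mid y]\ge\beta\}.$$
The probability is over the decoder's coins, so this set depends only on $y$. It is empty when $y$ is empty, since then $Z=0$.

Suppose $\langle c,x\rangle\ge\gamma B$ and $y=\mathsf{Del}_\rho(x)$. Claim 7 and $Z\le W^Q$ give $\Pr[Z(c)\ge\theta/2]\ge\theta/(2W^Q)\ge3\beta$. Hence $\Pr[c\in\mathsf{List}_0(y)]\ge2\beta$.

By (4), the expected density of $\mathsf{List}_0(y)$ is $O(W^{-p/2})/\beta$. For a large enough constant $p$ and all large $W$, this is at most $\beta(\beta/B)^3$. So the density exceeds $(\beta/B)^3$ with probability at most $\beta$. Define $\mathsf{List}(y)$ to be empty in that case and $\mathsf{List}_0(y)$ otherwise. ∎

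#### 4.2.4 Adversarial Substitutions and Random Deletions

Split $c$ and $x$ into blocks of length $B$. A block is *close* if their inner product on it is at least $\epsilon B$. It is a *hit* if the block of $c$ lies in the list of the trace of the block of $x$. By Lemma 1, close blocks are hits independently, each with probability at least $\beta$.

*Proof of Theorem 5.* Let $k=\lfloor\ell/B\rfloor$. Output all strings whose first $kB$ bits lie in $\mathsf{Cand}_k(y)$. At least $\epsilon k-1$ blocks are close, so with probability $1-2^{-\Omega(\ell)}$ at least $\phi k$ are hits. These give a witness for $c$. Claim 1 gives the size bound with $\kappa_0=\kappa/2$. ∎

*Proof of Theorem 6.* By Claim 2, only robustness remains. Except with negligible probability, the encoder resamples at most $\epsilon N/2$ symbols. Fix such a codeword $c$ and any $x$ with $\langle c,x\rangle\ge2\epsilon\ell$.

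Of the $Nk$ blocks, at least $\epsilon Nk$ are close. At least $\epsilon Nk/2$ of these lie in symbols that were not resampled. With probability $1-2^{-\Omega(n)}$, at least $\epsilon\beta Nk/4=4\phi Nk$ of those are hits.

Now make any $\kappa\ell=\phi Nk$ edits. They alter the traces of at most $\phi Nk$ blocks. The image of a symbol becomes longer than $2kB$ only after more than $kB$ insertions, so such symbols contain at most $\phi Nk$ blocks in total. At least $2\phi Nk$ intact hits remain in the other symbols.

Symbols with fewer than $\phi k$ of these hits account for at most $\phi Nk$ of them. So at least $\phi N$ symbols have $\phi k$ hits each. These symbols are candidates and were not resampled, so the decoder accepts. ∎

#### 4.2.5 Low-Entropy Watermarks

*Proof of Theorem 7.* Put $g=\min\{\delta/2-\alpha,\ (1-2p)\delta/2\}$. Use Protocol 2 with $\epsilon=g/32$, and take $L(n)\ge n\ell$. Claim 2 gives soundness and undetectability.

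A single codeword under a fresh key is uniform, because the $\pi_i$ are independent. So in one output, the bits $c_i$ are uniform and independent of the hash functions. Let $t'_i$ be the discarded sample at position $i$. Given the hash functions and the past, $(t_i,t'_i)$ has law $D_i\times D_i$.

Consequently, given $t$ and $x$, the hash functions are still independent and uniform, and the $t'_i\sim D_i$ are independent of them and of each other. Given all of these, the $c_i$ are independent with means $(h_j(t_i)-h_j(t'_i))/2$. The frame correlations
$$Z_j=\frac1\ell\sum_{i\in\text{frame }j}c_ih_j(x_i)$$
are therefore independent given $t$ and $x$, and
$$\mathbb E[Z_j\mid t,x]=\frac1{2\ell}\sum_{i\in\text{frame }j}\xi_i,\qquad\xi_i=\mathbf 1[x_i=t_i]-D_i(x_i).$$

We claim that, except with negligible probability, every interval $I$ as in the theorem has $\sum_{i\in I}\xi_i\ge g|I|/2$.

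*Item 1.* Put $m_i=1-\max_vD_i(v)$. Then $\xi_i\ge m_i-\mathbf 1[x_i\ne t_i]$. Given the past, the event $D_i(t_i)\le1/2$ has probability at most $2m_i$. By Azuma's inequality and a union bound over intervals, every long $\delta$-rich interval has $\sum_{i\in I}m_i\ge(\delta-g)|I|/2$. Subtracting $\alpha|I|$ gives the claim.

*Item 2.* If the channel does not select position $i$, then $\xi_i=1-D_i(t_i)$. If it does, then $\xi_i\ge-(1-D_i(t_i))$. On a $\delta$-rich interval, the mean of $\sum\xi_i$ given $t$ is thus at least $(1-2p)\delta|I|/2$. Hoeffding's inequality and a union bound give the claim.

Condition on $t$ and $x$, and fix one such interval. It contains at least $n-2$ complete frames, and at most a $2/n$ fraction of it lies outside them. For large $n$, the average of $\mathbb E[Z_j\mid t,x]$ over these frames is at least $g/8$. By Hoeffding's inequality, some frame has $Z_j\ge g/16=2\epsilon$, except with negligible probability.

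The surviving tokens of that frame form a substring of the received text. Its hash is a $\rho$-trace of a string within relative distance $1/2-\epsilon$ of the frame's codeword. Theorem 6 covers every such string, so $\mathsf{Detect}$ accepts except with negligible probability. ∎

### 4.3 Lower Bounds

*Proof of Theorem 8(a).* Let $m=\max\{n,L(n)\}$. The model outputs $\lceil\delta m\rceil$ fair bits followed by $+1$'s, for a total length of $m$. The whole output is $\delta$-rich.

By undetectability, a watermarked output has this form and contains at most $\alpha m$ entries $-1$, except with negligible probability. Replacing those entries gives a fixed string. Alternatively, flipping each bit with probability $1/2$ gives a uniform string. In both cases the received text is independent of the key, so soundness forces rejection. ∎

*Proof of Theorem 8(b).* We may assume that the code length $\ell$ tends to infinity. Otherwise, for infinitely many $n$, soundness makes the decoder reject all strings of length at most $\ell$ with overwhelming probability.

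Extend the deletion process to all positive integers, with surviving positions $s_1<s_2<\cdots$, and put $s_0=0$. Let $Y_j=c_{s_j}$ if $s_j\le\ell$, and let $Y_j$ be a fresh fair bit otherwise. With $c_i=0$ for $i>\ell$, define
$$b(s)=\sum_{i\ge1}\rho(1-\rho)^{i-1}c_{s+i}.$$
Given $c$ and the first $j-1$ steps, $Y_j$ has mean $b=b(s_{j-1})$. If $Y_j$ has the sign of $b$, flip it with probability $|b|/(1+|b|)$. The result is conditionally a fair bit, and the conditional probability of a flip is $|b|/2$.

The resulting infinite sequence is thus uniform and independent of the key. By soundness, the decoder rejects all its prefixes of length at most $\ell$, except with negligible probability. The modified trace is one of these prefixes.

Given $c$, the expected number of flips is at most $\frac12\big(1+\rho\sum_{s=1}^\ell|b(s)|\big)$. For uniform $c$, we have $\mathbb E\,b(s)^2\le\rho/(2-\rho)$. The average of the $|b(s)|$ is an efficiently computable statistic in $[0,1]$, so pseudorandomness changes its mean negligibly. The expected number of flips is therefore at most $\alpha'\rho\ell$ for a constant $\alpha'<\alpha$.

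The trace has length $(1-o(1))\rho\ell$ or more with probability $1-o(1)$. By Markov's inequality, the flips fit the budget with probability at least $1-\alpha'/\alpha-o(1)$. The channel makes them when they fit and otherwise leaves the trace alone. Decoding fails with probability bounded away from zero. ∎
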